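# The Worst Case of Hybrid Simulation for Diagonal Linear Systems: Ordered Modes, Relative Sensitivity, and Mixed Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid simulation replaces an optimal control problem by one forward run with the largest feasible input. For diagonal linear systems, Shi et al. support this heuristic with three conditions. Each uses only the order of the modes, the objective weights, and the relative sensitivities of the constraints. This work finds the best guarantee that these data allow. For a linear terminal objective whose weights have positive partial sums, and for any set of relative sensitivities, we compute the worst-case fraction of the optimal gain achieved by hybrid simulation. The worst case ranges over all rates in the given order and over time-varying constraint limits. The fraction equals one exactly when $n-1$ explicit intervals are nonempty. Otherwise, hybrid simulation already fails in a time-invariant problem with at most two affine path constraints. For the state-of-charge objective, with each constraint increasing or decreasing in the state, the fraction is either one or zero.

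## I. INTRODUCTION

Common battery charging profiles, such as constant-current-constant-voltage (CC-CV), push the current against whichever limit is most restrictive. The *hybrid simulation* of Berliner et al. [2] turns this rule into an algorithm that needs no optimization. It is fast, but it need not be optimal.

Shi et al. [1] analyze the rule through Pontryagin's maximum principle. For diagonal linear systems, they show that an optimal input must be the largest feasible one under any of three hypotheses, imposed together with regularity conditions along the optimal trajectory:

- the objective increases and the constraints decrease with the state [1, Thm. 4.1];
- the objective weights and the *relative sensitivities* of the constraints are oppositely ordered, with larger weights on slower modes [1, Thm. 5.1];
- only the slowest mode is rewarded and the constraints increase with the state [1, Prop. 5.1].

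None of these hypotheses needs the values of the time constants. This is useful for batteries, whose time constants change with temperature and age. It also leads to three questions:

- *What fraction of the optimal gain can be guaranteed from such data?*
- *How far can the three hypotheses be weakened while optimality is retained?*
- *What happens when increasing and decreasing constraints occur together?*

The last question is posed in the conclusions of [1].

*Related Work:* Besides [1], the closest work is by Taghavian, Drummond, and Johansson [3], in discrete time. They prove global optimality for monotone problems whose constraints decrease with the state, and for linear problems with decreasing impulse responses. They also give an exact test for a single linear instance, which uses the full model and the sequence of active constraints. Particular charging and diffusion problems are solved in [4], [5], and [6] gives a necessary condition for monotone systems. These results concern exact optimality and do not determine the loss when it fails. Our proofs use two classical tools: monotonicity with respect to a cone [7] and the tangency argument for invariant sets [8].

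*Contribution:* We answer the three questions for diagonal linear systems and linear terminal objectives with positive partial sums. Theorem 3.1 gives the exact worst-case ratio when limits may vary in time. The guarantee covers nonlinear mixed constraints and first-order state constraints, while the matching examples are affine. The main device is an invariant cone for *pairs* of trajectories, which matches the input of any competitor against input supplied earlier by the hybrid simulation.

Theorem 4.1 characterizes optimality, with a converse that holds for time-invariant problems. The three hypotheses of [1] correspond to three points of a cube $[0,1]^{n-1}$ of tests, and these tests exhaust what the same data can certify. The theorem also shows that external positivity of the costate, when required for all ordered rates, is equivalent to monotonicity after one similarity transformation. Corollary 5.1 gives the zero-one law for mixed monotonicity.

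*Outline:* Section II states the problem. Sections III–V address the three questions, and Section VI treats a battery model. Proofs are collected in the Appendix.

*Notation:* Vector and matrix inequalities are entrywise, and $a^+=\max\{a,0\}$. The matrix $T_k$ keeps the first $k$ entries of a vector and sets the others to zero. With $\mathbf 1$ the vector of ones, let $E_k=T_k\mathbf 1$, so that $T_lE_k=E_{\min\{k,l\}}$. Capital letters denote partial sums:
$$C_k=c^\top E_k,\qquad P_k=p^\top E_k,\qquad Q_k=q^\top E_k .$$
A matrix is Metzler if it has no negative entry off the diagonal.

## II. Preliminaries and Problem Formulation

### A. Optimal Control Problems

Let $A=\mathrm{diag}(a_1,\dots,a_n)$. We call $A$ *ordered* if its rates satisfy $a_1\ge\dots\ge a_n$. For a fixed horizon and bounded measurable inputs, consider
$$
\begin{aligned}
\max_u\quad & c^\top x(t_f)\\
\text{s.t.}\quad & \dot x=Ax+\mathbf 1u,\quad x(0)=x_0,\\
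& u_{\min}\le u\le u_{\max}(t),\quad s_i(x,u)\le b_i(t),\quad h_i(x)\le 0 .
\end{aligned}\tag{1}
$$
There are finitely many path constraints $s_i$ and $h_i$. The limits $u_{\max}$ and $b_i$ are piecewise continuous. The problem is *time-invariant* if they are constant.

**Definition 2.1.** Let $\mathcal P\subseteq\mathbb R^n$. Problem (1) is of *class $\mathcal P$* if $A$ is ordered and the following hold on a closed convex set that contains $(x(t),u(t))$ almost everywhere (a.e.) along every feasible trajectory.

(a) Each $s_i$ is $C^1$, $\partial s_i/\partial u>0$, and the relative sensitivity $(\partial s_i/\partial u)^{-1}\nabla_xs_i$ lies in $\mathcal P$.

(b) Each $h_i$ is $C^1$, $\mathbf 1^\top\nabla h_i>0$, and $\nabla h_i$ is a positive multiple of an element of $\mathcal P$.

The relative sensitivity is taken from [1]. For state constraints we use $\nabla h_i$, whereas [1] differentiates $\dot h_i$. Our comparisons with [1] therefore refer to mixed constraints.

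**Definition 2.2.** A problem of class $\mathcal P$ is *elementary* if it is time-invariant, its rates are distinct and negative, and its path constraints are at most two inequalities $u+p^\top x\le b$ that hold strictly at $(x_0,u_{\max})$.

The following assumption is in force throughout.

**Assumption 2.1.** $C_k>0$ for $k=1,\dots,n$.

It holds for the state-of-charge (SOC) objective $c=(1,0,\dots,0)^\top$. If some $C_k$ is negative, then $c^\top e^{At}\mathbf 1$ takes negative values for suitable ordered rates, and the maximum input fails even without path constraints. Thus the assumption omits only a boundary case.

### B. Hybrid Simulation and Its Ratio

A *hybrid simulation* is a feasible input $\hat u$ for which, at a.e. time, some constraint other than $u\ge u_{\min}$ is active. This includes every feasible output of [1, Algorithm 1]. If the path constraints are $u+p_i^\top x\le b_i(t)$, it is generated by the feedback
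$$\hat u=\min\{u_{\max},\ \min_i(b_i-p_i^\top\hat x)\}.$$

The *gain* of an input is its improvement over the constant input $u_{\min}$:
$$G(u)=\int_0^{t_f}c^\top e^{A(t_f-t)}\mathbf 1\,\big(u(t)-u_{\min}\big)\,dt .$$
It is nonnegative, because $e^{At}\mathbf 1$ is a nonnegative combination of the $E_k$. For the SOC objective with $a_1=0$ and $u_{\min}=0$, it is the delivered charge.

**Problem 2.1.** Find the largest $\alpha=\alpha(c,\mathcal P)\in[0,1]$ such that $G(\hat u)\ge\alpha G(u)$ for every problem of class $\mathcal P$, every hybrid simulation $\hat u$, and every feasible $u$.

## III. The Exact Worst-Case Ratio

### A. Exchange Rates

When the time scales are well separated, a unit pulse of input first produces the state $E_n$. This state then decays through $E_{n-1},\dots,E_1$. Suppose that the hybrid simulation holds an old unit $E_j$. Constraints that allow this unit may allow a competitor to hold $\rho_{jk}$ newer units $E_k$ instead. The next definition lists the requirements on such exchange rates.

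**Definition 3.1.** An array of real numbers $(\rho_{jk})_{1\le j\le k\le n}$ is *admissible* if
$$P_j\le\rho_{jk}P_k\quad\text{for all }p\in\mathcal P\text{ and }j\le k,\tag{2}$$
$$\rho_{jj}\ge\rho_{j,j+1}\ge\dots\ge\rho_{jn}\ge0\ \text{ for all }j,\qquad \rho_{11}\ge\dots\ge\rho_{nn}\ge1.\tag{3}$$

For $j<k$, let
$$\beta_{jk}=\sup\big(\{0\}\cup\{P_j/P_k: p\in\mathcal P,\ P_k>0\}\big).$$
Define
$$\rho^\star_{jl}=\max_{k\ge l}\beta_{jk}\quad(j<l),\qquad \rho^\star_{ll}=\max\big(\{1\}\cup\{\beta_{ik}:l\le i<k\}\big).\tag{4}$$

**Lemma 3.1.** An admissible array exists if and only if $\rho^\star$ is finite and satisfies (2). In that case $\rho^\star$ is the least admissible array.

### B. Main Result

**Theorem 3.1.** Let Assumption 2.1 hold. If no admissible array exists, then $\alpha(c,\mathcal P)=0$. Otherwise,
$$\frac1{\alpha(c,\mathcal P)}=\max_{j\le k}\ \rho^\star_{jk}\,\frac{C_k}{C_j}.\tag{5}$$
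In both cases the worst case is approached with $x_0=0$, distinct negative rates, time-varying limits, and at most two affine mixed constraints.

### C. Time-Invariant Worst Cases

In the main cases of interest, constant limits suffice.

**Proposition 3.1.** Let $j<k$, and let $p\in\mathcal P$ satisfy $P_j,P_k>0$. For every $\gamma>C_jP_k/(C_kP_j)$, there is an elementary problem with one path constraint in which $G(\hat u)<\gamma G(u)$ for some feasible $u$.

**Corollary 3.1.** Suppose that an admissible array exists and that either $c\ge0$ or $\rho^\star_{11}=1$. Then
$$\alpha(c,\mathcal P)=\min\Big\{1,\ \inf_{j<k,\ p\in\mathcal P,\ P_j>0}\ \frac{C_jP_k}{C_kP_j}\Big\},\tag{6}$$
and this is also the worst case over elementary problems. The hypotheses hold whenever every $p\in\mathcal P$ is nonnegative.

**Example 3.1.** The constraint $(x_1+x_2)u\le4$ of [1, Example 2.1] has relative sensitivities on the ray through $(1,1)$. For this class, (6) gives
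$$\alpha=\min\{1,\ 2c_1/(c_1+c_2)\}.$$
The two cases computed in [1] reward only the slow mode and only the fast mode. They are the two ends of this curve, where $\alpha=1$ and $\alpha\to0$. △

## IV. The Limit of Order-Based Optimality Conditions

**Theorem 4.1.** Under Assumption 2.1, the following statements are equivalent.

(a) Hybrid simulation is globally optimal in every problem of class $\mathcal P$.

(b) Hybrid simulation is optimal in every elementary problem of class $\mathcal P$.

(c) There is $r\in[0,1]^{n-1}$ such that
$$r_jC_{j+1}\le C_j\quad\text{and}\quad P_j\le r_jP_{j+1}\qquad\text{for all }j<n,\ p\in\mathcal P.\tag{7}$$

(d) There is an invertible $S$ such that $S^{-1}\mathbf 1\ge0$, $S^\top c\ge0$, and $S^{-1}(A-\mathbf 1p^\top)S$ is Metzler for every ordered $A$ and every $p\in\mathcal P\cup\{0\}$.

(e) For every ordered $A$, every horizon, and every bounded measurable $p(t)\in\mathcal P\cup\{0\}$, the costate defined by $\dot\lambda=-(A-\mathbf 1p^\top)^\top\lambda$ and $\lambda(t_f)=c$ satisfies $\mathbf 1^\top\lambda\ge0$.

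Condition (7) confines each $r_j$ to an interval, independently of the others. When the hypotheses of [1] are imposed on the whole operating region, they correspond to the following choices.

| Result in [1] | Objective | Relative sensitivities | $r_j$ |
|---|---|---|---|
| Thm. 4.1, diagonal case | $c\ge0$ | $p\le0$ | $0$ |
| Thm. 5.1 | $c_1\ge\dots\ge c_n$ | $p_1\le\dots\le p_n$ | $j/(j+1)$ |
| Prop. 5.1 | SOC | $p\ge0$ | $1$ |

Each row therefore gives global optimality. Any condition valid beyond (7) must use more information, such as the values of the rates or the initial state. Statement (d) supplies, for this class, the kind of coordinate change sought in [1, Remark 4.3].

**Remark 4.1.** The proof of [1, Thm. 5.1] asserts that the costate entries keep their order. This can fail. For $A=\mathrm{diag}(0,-1,-2)$, $c=(4,-1,-2)^\top$, and $p=0$, the last two entries cross at $t_f-t=\ln2$. The proof of Theorem 4.1 shows that the *running means* of the costate keep their order. Monotonicity in the mean is also the idea behind Biernacki's extension of Chebyshev's inequality [9].

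## V. Mixed Monotonicity

For the SOC objective, increasing constraints alone give $\alpha=1$, and so do decreasing constraints alone. Their combination either retains optimality or leaves no guarantee.

**Corollary 5.1.** Consider the SOC objective, and suppose that each element of $\mathcal P$ is nonnegative or nonpositive. If
$$\frac{P_j}{P_{j+1}}\le\frac{\tilde P_j}{\tilde P_{j+1}}\quad\text{for all }j<n\text{ and }p,\tilde p\in\mathcal P\text{ with }P_{j+1}>0>\tilde P_{j+1},\tag{8}$$
then $\alpha=1$. Otherwise $\alpha=0$.

An arbitrarily small ratio also occurs with constant limits.

**Example 5.1.** Maximize $x_1(t_f)$ for $A=\mathrm{diag}(0,-1,-2)$ and $x_0=(0,61,31)^\top$, subject to
$$0\le u\le62,\qquad u+2x_2\le180,\qquad u-\varphi(x_3)\le0 .$$
Here $\varphi$ is smooth and nondecreasing. It equals $\eta\in(0,1)$ below $30-1/27$ and equals $62$ above $30-1/54$. Choose it so that $\varphi(z)-2z$ has exactly one zero $z_0$ between these two points. If either path constraint is removed, hybrid simulation is optimal by Theorem 4.1.

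The input $u=60-55e^{-56t}$ gives
$$x_2=60+e^{-56t},\qquad x_3=30+\tfrac1{54}(55e^{-56t}-e^{-2t})>30-\tfrac1{54}.$$
It is feasible and has gain $60t_f+O(1)$.

The hybrid simulation starts on the first path constraint, with
$$\hat u=60-2e^{-3t},\qquad \hat x_3=30+2e^{-3t}-e^{-2t}.$$
The last expression decreases to $30-1/27$ at $t=\ln3$. Until it reaches $z_0$, we have $\hat u<2\hat x_3\le\varphi(\hat x_3)$, so the second path constraint is inactive and $\hat x_3$ crosses $z_0$. On $(\eta/2,z_0)$ we have $\dot x_3\le\varphi(x_3)-2x_3<0$. Hence $\hat u\le\eta$ after a time independent of $t_f$. The input stays positive because $\hat x_2\le61$.

As $t_f\to\infty$, the limiting ratio is therefore at most $\eta/60$. △

## VI. Application Example: Fast Battery Charging

Order the modes of the single-particle model in [1, Sec. VI] as $0,-0.0514,-0.2006,-0.4211,-1.6422$. The voltage constraint has relative sensitivity $\theta_+p^++\theta_-p^-$, where $\theta_\pm=\mp(\partial V/\partial c_{\pm,\mathrm s})/(\partial V/\partial I)$. The partial sums of the two electrode vectors are
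$$P^+=(0.1639,\ 0.2832,\ 0.2832,\ 1.1475,\ 1.1475),$$
$$P^-=(0.1183,\ 0.1183,\ 0.2044,\ 0.2044,\ 0.8281).$$
Suppose that the sign conditions of [1], namely $\partial V/\partial I>0$ and $\theta_\pm>0$, hold on an operating region as in Definition 2.1. Then a feasible CC-CV profile is globally optimal.

Now allow the positive electrode to have a slope of the wrong sign, as a nonmonotone open-circuit potential can produce. Assume only that $\theta_-\ge0$ and $\theta_+\ge-\eta\theta_-$. The infimum in (6) is attained on the ray $\theta_+=-\eta\theta_-$ with $(j,k)=(3,4)$, so
$$\alpha=\frac{0.2044-1.1475\eta}{0.2044-0.2832\eta}\qquad\text{for }0\le\eta<0.2044/1.1475\approx0.178 .$$
For $\eta=0.02$, hybrid simulation delivers at least $91\%$ of the optimal charge. From the threshold on, some sensitivity has $P_3>0=P_4$, and $\alpha=0$. These values are exact for the class. For the particular rates above they are lower bounds.

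## VII. CONCLUSIONS

For diagonal linear systems under Assumption 2.1, the order of the modes and the relative sensitivities guarantee exactly the ratio in Theorem 3.1. They guarantee optimality exactly under (7). Two questions remain. One is whether constant limits attain the ratio in all cases outside Corollary 3.1. The other is how much the ratio improves when the rates are known.

## Appendix

### A. Proof of Lemma 3.1

Let $\rho$ be admissible. Then $\rho_{jk}\ge\beta_{jk}$ for $j<k$, and (3) gives $\rho\ge\rho^\star$. In particular, $\rho^\star$ is finite. By construction, it satisfies (3), and it satisfies (2) when $P_k>0$. If $P_k\le0$, then $P_j\le\rho_{jk}P_k\le\rho^\star_{jk}P_k$. Thus $\rho^\star$ is admissible. The converse is immediate. ∎

### B. Proof of Theorem 3.1: The Guarantee

Fix an admissible $\rho$. The closed convex cone
$$\mathcal Q=\{q:Q_j\le\rho_{jk}Q_k\text{ for all }j\le k\}$$
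contains $\mathcal P$. Define the finitely generated, hence closed, cone
$$\mathcal K=\mathrm{cone}\{(E_j,0),\ (E_j,\rho_{jk}E_k):j\le k\}\subset\mathbb R^{2n}.$$
It contains $(E_j,\sigma E_k)$ for $0\le\sigma\le\rho_{jk}$. Let matrices act on both components of a pair. By (3), $\rho_{jk}\le\rho_{\min\{j,l\},\min\{k,l\}}$, so $T_l\mathcal K\subseteq\mathcal K$ for every $l$. We also use the identity
$$A=a_nI+\sum_{l<n}(a_l-a_{l+1})T_l.\tag{9}$$

**Lemma B.1.** Let $z=(\hat y,y)$ solve $\dot z=Az+(\mathbf 1\hat v,\mathbf 1v)$, with bounded inputs $\hat v,v\ge0$ and $z(0)\in\mathcal K$. Suppose that for some constant $\Lambda$ and a.e. $t$, there is $q\in\mathcal Q$ with $|q|\le\Lambda$ and
$$v-\hat v\le q^\top(\hat y-y).\tag{10}$$
Then $z(t)\in\mathcal K$ for all $t$.

*Proof.* Let $\bar z=(\bar z_1,\bar z_2)$ be the Euclidean projection of $z$ onto $\mathcal K$, and let $\nu=z-\bar z$. Then $\nu^\top g\le0$ for $g\in\mathcal K$, $\nu^\top\bar z=0$, and $\frac{d}{dt}\frac12|\nu|^2=\nu^\top\dot z$ a.e. Write
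$$\dot z=Az+\min\{\hat v,v\}(E_n,E_n)+(\hat v-v)^+(E_n,0)+(v-\hat v)^+(0,E_n).$$
By (9), $\nu^\top A\bar z\le0$, so $\nu^\top Az\le\|A\||\nu|^2$. The next two terms belong to $\mathcal K$ and contribute at most zero. For the last term there are two cases.

If $q^\top(\bar z_1-\bar z_2)\le0$, then (10) gives $(v-\hat v)^+\le\sqrt2\Lambda|\nu|$. The term contributes at most $\sqrt{2n}\,\Lambda|\nu|^2$.

If $q^\top(\bar z_1-\bar z_2)>0$, expand $\bar z$ in the generators of $\mathcal K$. Since $Q_j-\rho_{jk}Q_k\le0$, some generator $(E_j,0)$ with $Q_j>0$ has positive weight. From $\nu^\top\bar z=0$ we get $\nu^\top(E_j,0)=0$. Moreover, $\rho_{jn}>0$ because $0<Q_j\le\rho_{jn}Q_n$. The inequality $\nu^\top(E_j,\rho_{jn}E_n)\le0$ now yields $\nu^\top(0,E_n)\le0$, so the term contributes at most zero.

Gronwall's inequality gives $\nu\equiv0$. ∎

Let $\hat u$ be a hybrid simulation and let $u$ be feasible. Put $\hat v=\hat u-u_{\min}$ and $v=u-u_{\min}$, and let $\hat y,y$ be their responses from the zero state. Then $\delta:=\hat y-y=\hat x-x$. At a.e. time, integrate the gradient of an active constraint along the segment from $(x,u)$ to $(\hat x,\hat u)$. This gives one of two alternatives.

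1. For the upper input bound or a mixed constraint, $v-\hat v\le q^\top\delta$. Here $q$ is zero or a weighted average of relative sensitivities.
2. For a state constraint, $q^\top\delta\ge0$, where $q$ is an average of $\nabla h_i$.

In both cases $q\in\mathcal Q$. By compactness, these vectors are uniformly bounded, and those of the second kind satisfy $\mathbf 1^\top q\ge2\gamma$ for some $\gamma>0$.

We perturb $\hat y$ to bring both alternatives into the form (10). For $K>\max\{a_1,0\}$, let $w=K(KI-A)^{-1}\mathbf 1$. Its entries are positive and nonincreasing, so $(w,0)\in\mathcal K$. Also $w\to\mathbf 1$ as $K\to\infty$. Fix $K$ so large that $K+q^\top w\ge0$ in the first alternative and $q^\top w\ge\gamma$ in the second.

For $\varepsilon>0$, the function $\hat y_\varepsilon=\hat y+\varepsilon e^{Kt}w$ is a trajectory with input $\hat v_\varepsilon=\hat v+\varepsilon Ke^{Kt}$. In the first alternative,
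$$v-\hat v_\varepsilon\le q^\top(\hat y_\varepsilon-y)-\varepsilon e^{Kt}(K+q^\top w)\le q^\top(\hat y_\varepsilon-y).$$
In the second, $q^\top(\hat y_\varepsilon-y)\ge\varepsilon\gamma$, so (10) holds after multiplying $q$ by $\|v\|_\infty/(\varepsilon\gamma)$. Apply Lemma B.1 for each $\varepsilon$ and let $\varepsilon\to0$. This gives $(\hat y(t_f),y(t_f))\in\mathcal K$.

Set $\Gamma=\max_{j\le k}\rho_{jk}C_k/C_j$. The functional $(z_1,z_2)\mapsto\Gamma c^\top z_1-c^\top z_2$ is nonnegative on every generator of $\mathcal K$. Hence $\Gamma G(\hat u)\ge G(u)$, and $\alpha\ge1/\Gamma$. ∎

### C. Proof of Theorem 3.1: Sharpness

Take $x_0=0$ and $a_i=-N^{2(i-n)-1}$, with $N$ large. We build two inputs $\hat u,u$ from consecutive phases. A *phase of level $l$* lasts $\tau_l=LN^{2(n-l)}$, where $L$ is chosen below. During a phase both inputs are constant. Their integrals $\hat d,d\ge0$ are called doses.

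Since $a_i\tau_l=-LN^{2(i-l)-1}$, we have $e^{A\tau_l}\to T_l$ as $N\to\infty$. Thus a phase with dose $d$ maps a limiting state $w$ to $T_lw+dE_l$. If $T_lw=w$, the state after a fraction $\theta$ of the phase tends to $w+\theta dE_l$, uniformly in $\theta\in[0,1]$.

We allow two types of phase.

- *Type I:* $d\le\hat d$.
- *Type II:* $\hat d=0$, the phase has level $l$, and it starts from a limiting pair $(\hat x,x)=(E_j,\sigma E_l)$ with $j\le l$. In addition, some $p\in\mathcal P$ satisfies $P_j>\sigma P_l$ and $P_j>(\sigma+d)P_l$.

Any finite sequence of such phases is realized by a problem of class $\mathcal P$. Put $u_{\min}=-\eta<0$. During type I phases, set $u_{\max}=\hat u$. For each type II phase, introduce the constraint $u+p^\top x\le b(t)$ and set $b=p^\top\hat x$ during that phase. At all other times, choose each limit large enough to be inactive on both trajectories. Then $\hat u$ is the hybrid simulation.

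In a type II phase, $u\le d/L$. Meanwhile $p^\top(\hat x-x)$ tends uniformly to $P_j-(\sigma+\theta d)P_l$, which has a positive minimum. Hence $u$ is feasible if first $L$ and then $N$ are large.

Suppose that the final limiting pair is $(E_j,\sigma E_l)$. Let $\eta\to0$ for each $N$, and then let $N\to\infty$. The gains tend to $C_j$ and $\sigma C_l$, so
$$\alpha\,\sigma C_l\le C_j.\tag{11}$$

It remains to find the pairs that can be reached. One type I phase reaches $(E_l,\sigma E_l)$ for $0\le\sigma\le1$. For $i<k$, $l\le k$, and $0\le\sigma<\beta_{ik}$, use three phases:

1. level $i$ with doses $(1,0)$, which gives $(E_i,0)$;
2. level $k$ with doses $(0,\sigma)$, which is of type II by the definition of $\beta_{ik}$;
3. level $l$ with zero doses, which gives $(E_{\min\{i,l\}},\sigma E_l)$.

By (4), every $(E_j,\sigma E_l)$ with $j\le l$ and with $\sigma=0$ or $0<\sigma<\rho^\star_{jl}$ is reached using at most one path constraint. Inequality (11) now matches the guarantee in (5). It also gives $\alpha=0$ if some entry of $\rho^\star$ is infinite.

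Finally, suppose that $\rho^\star$ is finite but $P_j>\rho^\star_{jl}P_l$ for some $p$ and $j\le l$. Then $P_l\le0$. Choose a reachable $\sigma$ with $P_j>\sigma P_l$. One further type II phase of level $l$ is allowed with *any* dose. Thus (11) gives $\alpha=0$, using at most two path constraints. ∎

### D. Reduction to Two States

Fix $j<k$ and $\varepsilon>0$. Consider the planar system
$$\dot m_1=\varepsilon m_2,\qquad \dot m_2=-\varepsilon m_2+u,$$
with objective $C_jm_1(t_f)+C_km_2(t_f)$. Impose $u\le b-P_jm_1-P_km_2$ for one or two vectors $p\in\mathcal P$, and let $\kappa(m)$ be the least of these bounds. Let $\hat u=\kappa(\hat m)$ be the closed-loop input. Where the constraint of $p$ is active, the variational equation is $\dot\xi=M\xi$, with
$$M=\begin{bmatrix}0&\varepsilon\\-P_j&-\varepsilon-P_k\end{bmatrix},\qquad \det(zI-M)=z^2+(\varepsilon+P_k)z+\varepsilon P_j.\tag{12}$$
A *witness* is such a planar problem, together with $u_{\min}$ and an input $u$, such that for some $\eta>0$ and all $t$,
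$$u_{\min}<\hat u(t)\le\hat u(0),\qquad u_{\min}\le u(t)\le\min\{\kappa(m(t)),\hat u(0)\}-\eta .$$

**Lemma D.1.** For every witness there is a sequence of elementary problems, with the same vectors $p$, in which $u$ is feasible. The gains of $u$ and of the hybrid simulation converge to their planar values.

*Proof.* Keep the limits $b$. Set $x_0=m_1(0)E_j+m_2(0)E_k$, $u_{\max}=\hat u(0)-1/N$, and
$$a_i=-i/N\ \ (i\le j),\qquad a_i=-\varepsilon-i/N\ \ (j<i\le k),\qquad a_i=-iN\ \ (i>k).$$
For large $N$ this problem is elementary. For any fixed bounded input, its state converges uniformly to $m_1E_j+m_2E_k$. Hence $u$ is eventually feasible, and its gain converges.

Let $\kappa_N$ be the feedback that generates the hybrid simulation, and let $x^N$ be the response to the planar input $\hat u$. Then $\kappa_N(x^N)\to\hat u$ uniformly. The Lipschitz constant of $\kappa_N$ is bounded in $N$, and $\|e^{At}\|\le1$. By Gronwall's inequality, the closed-loop input converges uniformly to $\hat u$. It therefore eventually exceeds $u_{\min}$, and its gain converges. ∎

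**Lemma D.2.** Suppose that $\hat u$ is strictly decreasing and that exactly one constraint is active at all but finitely many times. Suppose also that the variational solution with $\xi(0)=(0,1)^\top$ ends at a negative multiple of $(0,1)^\top$. Then there is a witness with $G(u)>G(\hat u)$.

*Proof.* Apply $u=\kappa(m)-\theta w(t)$, with $w$ continuous and positive and $\theta>0$ small. The function $\kappa$ is Lipschitz and is affine near $\hat m(t)$ for a.e. $t$. By Gronwall's inequality and dominated convergence, the objective changes by
$$-\theta\int_0^{t_f}\psi(t)w(t)\,dt+o(\theta).$$
Here $\psi(t)=(C_j,C_k)\Phi(t_f,t)(0,1)^\top$, and $\Phi$ is the transition matrix of the variational equation. The function $\psi$ is continuous with $\psi(0)<0$. The change is therefore positive if $w$ is concentrated near zero and $\theta$ is small.

Moreover, $u(t)-\hat u(t)=-\theta w(t)+O(\theta t)$. Since $\hat u$ strictly decreases, $\max u<\hat u(0)$ for small $\theta$. Choose $u_{\min}$ below both inputs. ∎

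### E. Proofs of Proposition 3.1 and Corollary 3.1

Take $b=0$ and $u_{\min}=0$. For small $\varepsilon$, the matrix $M$ has a real eigenvalue $-\mu$, with $\mu\to P_k$ as $\varepsilon\to0$. Start at its eigenvector $m(0)=(\varepsilon/\mu,-1)^\top$. Then $\hat u=(\mu-\varepsilon)e^{-\mu t}$.

Fix $0<\sigma<P_j/P_k$, and choose $L$ with $\sigma/L<\min\{P_j-\sigma P_k,P_k\}$. Let $u=0$ until time $\varepsilon^{-2}$, and let $u=\sigma/L$ from then until $t_f=\varepsilon^{-2}+L$.

During the first interval, $m$ moves along the segment from $m(0)$ toward $(\varepsilon/\mu-1,0)^\top$. The affine function $\kappa$ is positive at both ends. After a fraction $\theta$ of the second interval, $m$ tends to $(-1,\theta\sigma)^\top$ as $\varepsilon\to0$, uniformly in $\theta$. Thus we have a witness for small $\varepsilon$.

The terminal states under $\hat u$, $u$, and the zero input tend to $(0,0)$, $(-1,\sigma)$, and $(-1,0)$. The two gains therefore tend to $C_j$ and $\sigma C_k$. Taking $\sigma$ close to $P_j/P_k$ and applying Lemma D.1 proves the proposition.

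For the corollary, (2) shows that $P_j>0$ implies $P_k>0$ for $k\ge j$. Hence (6) states that
$$1/\alpha=\max\big(\{1\}\cup\{\beta_{jk}C_k/C_j:j<k\}\big).$$
The right side is at most the maximum in (5). For the reverse inequality, consider the two hypotheses.

If $c\ge0$, the $C_k$ are nondecreasing. Every term in (5) equals $1$ or $\beta_{ik}C_l/C_{\min\{i,l\}}$ with $i<k$ and $l\le k$. The latter is at most $\beta_{ik}C_k/C_i$.

If $\rho^\star_{11}=1$, then $P_j>0$ implies $P_j\le P_{j+1}\le\dots\le P_n$. Therefore $\rho^\star_{jk}=\beta_{jk}$ for $j<k$, and $\rho^\star_{jj}=1$.

Proposition 3.1 gives sharpness for elementary problems. If every $p$ is nonnegative, then $\rho\equiv1$ is admissible, so $\rho^\star_{11}=1$. ∎

### F. Proof of Theorem 4.1

*(c) ⇒ (a) ⇒ (b).* The array $\rho_{jk}=r_j\cdots r_{k-1}$, with $\rho_{jj}=1$, is admissible and satisfies $\rho_{jk}C_k\le C_j$. Appendix B gives (a), which contains (b).

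*(c) ⇒ (d).* Let $S$ have columns $S_j=E_j-r_jE_{j+1}$ for $j<n$, and $S_n=E_n$. By downward induction, every $E_l$ is a nonnegative combination of these columns. In particular, $S$ is invertible.

For $j<n$, the vector $T_lS_j$ equals $S_j$ if $l>j$ and equals $(1-r_j)E_l$ otherwise. Also $T_lS_n=E_l$. Thus $S^{-1}T_lS\ge0$, and (9) shows that $S^{-1}AS$ is Metzler.

The vector $S^{-1}\mathbf 1$ is the last coordinate vector. By (7), $p^\top S_j\le0$ for $j<n$, so subtracting $S^{-1}\mathbf 1p^\top S$ preserves the Metzler property. Finally, (7) and $C_n>0$ give $S^\top c\ge0$.

*(d) ⇒ (e).* In reversed time, $S^\top\lambda$ solves a Metzler system with a nonnegative initial value. Hence $S^\top\lambda\ge0$, and $\mathbf 1^\top\lambda=(S^{-1}\mathbf 1)^\top S^\top\lambda\ge0$.

*(e) ⇒ (b).* Let $p(t)$ be the vector of the first constraint active along $\hat u$, with $p=0$ for the upper input bound. For a feasible $u$, set $\delta=\hat x-x$ and $w=\hat u-u+p^\top\delta\ge0$. Then $\dot\delta=(A-\mathbf 1p^\top)\delta+\mathbf 1w$, so
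$$c^\top\delta(t_f)=\int_0^{t_f}(\mathbf 1^\top\lambda)\,w\,dt\ge0 .$$

*(b) ⇒ (c).* Suppose that, for some $j$, no $r_j$ satisfies (7). Put $k=j+1$ and $R=\min\{1,C_j/C_k\}$. The compact intervals
$$I_p=\{r\in[0,R]:P_j\le rP_k\},\qquad p\in\mathcal P,$$
have empty intersection. Hence one is empty, or two nonempty ones are disjoint. An empty interval means that $P_j>\max\{0,RP_k\}$. This leaves three cases.

*Case 1: $I_p$ is empty and $P_j\le P_k$.* Then $P_j,P_k>0$ and $C_j/C_k=R<P_j/P_k$. Proposition 3.1 contradicts (b).

*Case 2: $I_p$ is empty and $P_j>P_k$.* Take $\varepsilon=2P_j-P_k>0$ and $b=0$. By (12), $M$ has eigenvalues $-P_j\pm\mathrm i\omega$, where $\omega=\sqrt{P_j(P_j-P_k)}$. For $t_f=\pi/\omega$, the matrix $e^{Mt_f}$ is a negative multiple of the identity. Since $M$ is invertible and has no real eigenvector, $m(0)$ can be chosen so that
$$\dot{\hat u}=-(P_j,P_k)Me^{Mt}m(0)=-e^{-P_jt}\sin\omega t .$$
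Lemmas D.2 and D.1 contradict (b).

*Case 3: two nonempty intervals are disjoint.* Their vectors $p,\tilde p$ can be labeled so that $P_k>0>\tilde P_k$ and
$$0\le\sigma_-:=\tilde P_j/\tilde P_k<\sigma_+:=P_j/P_k\le1 .$$
Let $f(\sigma)=P_j-P_k\sigma$, which decreases, and $\tilde f(\sigma)=\tilde P_j-\tilde P_k\sigma$, which increases. Choose $\sigma_0\in(\sigma_-,\sigma_+)$ with $\tilde f(\sigma_0)>f(\sigma_0)>0$, and set $\varepsilon=f(\sigma_0)$. Let $\tilde M$ be the matrix (12) for $\tilde p$.

While $\xi_1>0$, the slope $\sigma=-\xi_2/\xi_1$ of a solution of $\dot\xi=M\xi$ satisfies
$$\dot\sigma=f(\sigma)-\varepsilon\sigma(1-\sigma).$$
The right side is at least $3\varepsilon/4$ for $\sigma\le\sigma_0$ and is nonpositive at $\sigma_+$. Thus $[\sigma_0,\sigma_+)$ is forward invariant. The solution from $(0,1)^\top$ immediately enters $\xi_1>0$ and reaches the slope $\sigma_0$ at a finite time $t_1$.

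Switch to $\tilde M$ at $t_1$. For $\sigma\ge\sigma_0$ we then have $\dot\sigma\ge\varepsilon(1-\sigma+\sigma^2)$, so the slope diverges at a finite time. Take this time as $t_f$. Then $\xi(t_f)$ is a negative multiple of $(0,1)^\top$.

It remains to make the closed loop perform this switch. Set $b=0$ and $m(0)=M^{-1}(1,-\sigma_0)^\top$, and follow the bound of $p$ until $t_1$. Choose $\tilde b$ so that the two bounds agree at $t_1$, and follow the bound of $\tilde p$ afterward. The velocity $\dot m$ is continuous and solves the switched variational equation.

On $[0,t_1]$, the slope of $\dot m$ stays in $[\sigma_0,\sigma_+)$. After $t_1$ it increases until $\dot m$ meets the negative vertical axis. From then on $\dot m_1\le0$ and $\dot m_2<0$, because $\tilde P_j\le0$ makes $\tilde M$ Metzler. Consequently,
$$(\tilde P_j-P_j,\ \tilde P_k-P_k)\,\dot m>0\quad\text{on }[0,t_f].$$
The bound of $p$ is therefore strictly the smaller one before $t_1$, and the bound of $\tilde p$ is strictly the smaller one after $t_1$. So the constructed input is $\hat u$.

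The same description of $\dot m$ gives $(P_j,P_k)\dot m>0$ before $t_1$ and $(\tilde P_j,\tilde P_k)\dot m>0$ after $t_1$. Hence $\hat u$ strictly decreases. Lemmas D.2 and D.1 contradict (b). ∎

### G. Proof of Corollary 5.1

Here $C_j=1$ for all $j$. If (8) holds, then $r_j=\beta_{j,j+1}$ lies in $[0,1]$ and satisfies (7), since $P_{j+1}=0$ forces $P_j=0$. Thus $\alpha=1$.

Conversely, any admissible array satisfies $P_j/P_{j+1}\le\rho_{j,j+1}\le\tilde P_j/\tilde P_{j+1}$ for the vectors in (8). If (8) fails, no admissible array exists, and Theorem 3.1 gives $\alpha=0$. ∎
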